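# The strength of relaxations built from sums of convex-transformable intermediates

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite sum of convex-transformable functions can be underestimated by relaxing each term through its transformation. We ask how small the maximum gap becomes when the decomposition into such terms is chosen optimally. For a quadratic with at most three negative eigenvalues over a centrally symmetric convex body, and for any quadratic over a box of dimension at most nine, the answer is exactly the gap of the semidefinite bound. This remains true if arbitrary continuous quasiconvex terms and their convex envelopes are allowed. The proof rests on a minimum principle for the three-dimensional wave equation. With four negative eigenvalues, the semidefinite bound can be beaten. For quadratics over $n$-dimensional boxes, the largest factor of improvement is of order $\log n$. For every concave quadratic over every convex body, the optimal gap is at most $4.32$ times that of the convex envelope. These improvements are existence results, with no bound on the number of terms.

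**Keywords** Convexification · G-convex functions · Semidefinite relaxations · Spherical means · Global optimization

**Mathematics Subject Classification** 90C26 · 90C22 · 26B25

## 1 Introduction

Global optimization algorithms commonly bound a nonconvex function by splitting it into pieces whose relaxations are known [9]. The strength of the bound depends both on the pieces that are available and on how the function is split. Khajavirad, Michalek and Sahinidis [8] added the convex-transformable functions [4] to the available pieces. They showed that a least convexifying transformation gives the tightest relaxation of a given piece within their scheme, and they bounded sums of such pieces term by term.

In this paper, we ask what this technique can achieve when the sum itself is optimized. Every smooth function on a convex body is a finite sum of convex-transformable functions in infinitely many ways, and the summands need not resemble any subexpression of the function. We study the infimum of the maximum relaxation gap over all these decompositions. Quadratics are the natural test case, since both the convex envelope and the semidefinite bound are available for comparison.

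Optimal decompositions are well understood when the pieces are quadratic. The best perturbation of $\alpha$BB type [1] is found by semidefinite programming [15,19], and semidefinite relaxations dominate several other quadratic convexifications [3]; see [11] for their use in a global solver. Decompositions into differences of convex functions have been optimized under other criteria [2,5]. In particular, Pirani [14] shows that a quadratic first component minimizes the curvature dimension among all smooth decompositions. Separable estimators are developed in [20], and the existence of decompositions into generalized convex summands is used in [13] to obtain a hardness result. To our knowledge, no earlier work bounds the gap over all decompositions into convex-transformable or quasiconvex functions.

For quadratics over centrally symmetric domains, we find a threshold between three and four negative eigenvalues. In Sect. 2, we define the optimal gaps. In Sect. 3, we prove a minimum principle for quasiconvex functions and deduce that no decomposition improves on the semidefinite bound when there are at most three negative eigenvalues (Proposition 3). If the nonconvex summands are univariate functions of linear forms, the same holds for up to five. In Sect. 4, we construct decompositions of concave quadratics whose gap is within an absolute constant of that of the envelope (Proposition 5). In Sect. 5, we carry this construction over to certain indefinite quadratics on boxes. This shows that the number three is sharp and determines the order of the largest improvement over the semidefinite bound (Proposition 7).

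## 2 Optimal termwise relaxations

Throughout, $\mathcal C\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm, $B^m$ for the closed unit ball of $\mathbb R^m$, and $\operatorname{conv}_{\mathcal C}f$ for the convex envelope of $f$ over $\mathcal C$.

A function $\phi$ is *convex-transformable*, or *$G$-convex*, if $\phi=h(c)$, where $c$ is continuous and convex on $\mathcal C$ and $h=G^{-1}$ is continuous and strictly increasing on the interval $c(\mathcal C)$. Convex functions are included. The *transformation relaxation* of $\phi$ is the convex underestimator

$$\tilde\phi=(\operatorname{conv}_{c(\mathcal C)}h)(c).\tag{1}$$

This is relation (8) of [8], with $G$ overestimated by its concave envelope over the range of $\phi$.

**Definition 1** Consider a finite decomposition $f=\sum_j\phi_j$ on $\mathcal C$, together with underestimators $\tilde\phi_j$. The decomposition is of

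- *type G* if each $\phi_j$ is $G$-convex and $\tilde\phi_j$ is given by (1);
- *type Q* if each $\phi_j$ is continuous and quasiconvex and $\tilde\phi_j=\operatorname{conv}_{\mathcal C}\phi_j$;
- *type U* if each $\phi_j$ is either continuous and convex, with $\tilde\phi_j=\phi_j$, or of the form $\theta(a^Tx)$ with $\theta$ Lipschitz, in which case $\theta$ is replaced by its convex envelope over the range of $a^Tx$.

Its *gap* is the function $f-\sum_j\tilde\phi_j$. We denote by $\delta^G(f)$, $\delta^Q(f)$ and $\delta^U(f)$ the infimum of the maximum gap over all decompositions of the respective type. We also let $\delta^E(f)=\sup_{\mathcal C}(f-\operatorname{conv}_{\mathcal C}f)$.

These quantities are subadditive and positively homogeneous in $f$, and are unchanged when an affine function is added to $f$. Moreover,

$$\delta^E\le\delta^Q\le\delta^G\le\delta^U.\tag{2}$$

The first two inequalities hold because the envelope dominates every convex underestimator and $G$-convex functions are quasiconvex. For the last one, write $\theta(t)=(\theta(t)+\Lambda t)-\Lambda t$, with $\Lambda$ larger than the Lipschitz constant of $\theta$.

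*Remark 1* Type Q covers several standard relaxations besides (1). Linear-fractional terms with positive denominators are quasiconvex. A bilinear term is an affine function minus a product of two affine functions that are nonnegative on $\mathcal C$, and the negative of such a product is quasiconvex. Hence, lower bounds on $\delta^Q$ also apply to termwise McCormick relaxations.

Now let $\mathcal C$ be centrally symmetric. We take its center to be the origin and set $\omega(a)=\max_{x\in\mathcal C}a^Tx$. Let $q(x)=x^TAx+b^Tx$, with $A$ symmetric. If $A+\sum_ja_ja_j^T\succeq0$, then $q$ is a convex function plus the terms $-(a_j^Tx)^2$. Their secants leave the gap $\sum_j(\omega(a_j)^2-(a_j^Tx)^2)$. Thus, $\delta^U(q)\le\delta^S(q)$, where

$$\delta^S(q)=\inf\Big\{\sum_j\omega(a_j)^2:\ A+\sum_ja_ja_j^T\succeq0\Big\}.$$

We call $\delta^S(q)$ the *semidefinite gap*. The next lemma collects standard facts; its last assertion is the rank bound of [12].

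**Lemma 1** *Let $\mathcal X=\{X\succeq0:\ a^TXa\le\omega(a)^2\ \text{for all } a\}$. Then*

$$\delta^S(q)=\max_{X\in\mathcal X}\,-\langle A,X\rangle .$$

*Some maximizer has rank at most the number of negative eigenvalues of $A$. If $\mathcal C$ is a box, some maximizer has a rank $r$ with $r(r+1)/2\le n$.*

*Proof* For feasible $a_j$ and $X$, we have $-\langle A,X\rangle\le\sum_ja_j^TXa_j\le\sum_j\omega(a_j)^2$. Conversely, the set
$$\mathcal S=\operatorname{conv}\{aa^T:\omega(a)\le1\}-\{Y:Y\succeq0\}$$
is closed and convex, contains $0$, and has polar $\mathcal X$. If $v$ exceeds the maximum, the bipolar theorem gives $-A/v\in\mathcal S$, and so $\delta^S(q)\le v$.

Write a maximizer as $X=TT^T$. After multiplying $T$ on the right by an orthogonal matrix, we may assume that $T^TAT$ is diagonal. Deleting the columns $t$ of $T$ with $t^TAt\ge0$ preserves feasibility and optimality. The form $A$ is negative definite on the span of the remaining columns, which proves the first rank bound.

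For a box with half-widths $l_i$, we have $\mathcal X=\{X\succeq0:X_{ii}\le l_i^2\}$. Take a maximizer that is an extreme point, and write it as $TT^T$ with $T$ of full column rank $r$. If $r(r+1)/2>n$, there is a symmetric $Z\ne0$ for which $TZT^T$ has zero diagonal. Then $T(I\pm\epsilon Z)T^T\in\mathcal X$ for small $\epsilon$, a contradiction. □

*Remark 2* Over a box, the gap of Shor's relaxation [19] at $x$ is the maximum of $-\langle A,X\rangle$ subject to $X\succeq0$ and $X_{ii}\le l_i^2-x_i^2$. Its maximum gap is therefore $\delta^S(q)$. Adding the McCormick inequalities does not change this number, since they are redundant at $x=0$.

## 3 Limits of termwise relaxations

An upper bound on a convex envelope is usually obtained by averaging against a probability measure. In this section, we use a signed average that is valid for quasiconvex functions but not for general ones.

For a function $F$ on $B^m$, let $\bar F(s)$ denote its mean over the sphere of radius $s$ about the origin. We begin with the indicator function of a convex set.

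**Lemma 2** *Let $0<r<1$, and let $K\subseteq B^3$ be a compact convex set that does not contain $rB^3$. If $\chi$ is the indicator function of $K$, then*

$$\bar\chi(1)-r\bar\chi(r)\le\tfrac12(1-r).$$

*Proof* We may assume that $K\neq\emptyset$. We first choose a point $p=de\in K$, where $d\ge0$ and $|e|=1$.

If $0\notin K$, let $p$ be the point of $K$ nearest to the origin. Then $d>0$ and $e^Ty\ge d$ on $K$. If $0\in K$, let $p$ be a boundary point of $K$ nearest to the origin, and let $e$ be an outer unit normal at $p$. Since $|p|B^3\subseteq K$, we have $p=de$ with $d<r$, and $e^Ty\le d$ on $K$.

Use spherical coordinates with pole $e$. Fix a meridian $u(\alpha)$, $0\le\alpha\le\pi$, with $e^Tu(\alpha)=\cos\alpha$, and put $D(\alpha)=\chi(u(\alpha))-r\chi(ru(\alpha))$. The uniform probability measure on the sphere is the average over all meridians of $\frac12\sin\alpha\,d\alpha$. It therefore suffices to show that

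$$J:=\int_0^\pi D(\alpha)\sin\alpha\,d\alpha\le1-r .$$

This is clear if the meridian misses $K$. Otherwise, two cases arise.

(i) $0\notin K$. Let $\alpha_1$ be the largest angle with $y_1=u(\alpha_1)\in K$. Then $\cos\alpha_1\ge d$, and $D\le0$ on $(\alpha_1,\pi]$. If $d\ge r$, then $J\le1-\cos\alpha_1\le1-r$.

If $d<r$, the segment $[p,y_1]$ crosses the sphere of radius $r$ at a point $y_0=ru(\alpha_0)$, where $\alpha_0\le\alpha_1$ and $r\cos\alpha_0\le\cos\alpha_1$. For $\alpha\le\alpha_0$, the ray through $u(\alpha)$ meets $[p,y_0]\subseteq K\cap rB^3$. For these angles, $u(\alpha)\in K$ implies $ru(\alpha)\in K$, so $D(\alpha)\le1-r$. Using $D\le1$ on $(\alpha_0,\alpha_1]$, we obtain

$$J\le(1-r)(1-\cos\alpha_0)+\cos\alpha_0-\cos\alpha_1=1-r+r\cos\alpha_0-\cos\alpha_1\le1-r .$$

(ii) $0\in K$. Now $u(\alpha)\in K$ always implies $ru(\alpha)\in K$, so $D\le1-r$ everywhere. Let $\alpha_1$ be the smallest angle with $y_1=u(\alpha_1)\in K$. Then $D\le0$ on $[0,\alpha_1)$. If $\alpha_1\ge\pi/2$, then $J\le(1-r)(1+\cos\alpha_1)\le1-r$.

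Otherwise, $0<\cos\alpha_1\le d<r$. The segment $[p,y_1]$ crosses the sphere of radius $r$ at $y_0=ru(\alpha_0)$, where $\alpha_0\le\alpha_1$ and $r\cos\alpha_0\ge\cos\alpha_1$. For $\alpha_0\le\alpha<\alpha_1$, the ray through $u(\alpha)$ meets $[y_0,y_1]\subseteq K$ at a point of norm at least $r$. Thus, $D(\alpha)=-r$ for these angles, and

$$J\le-r(\cos\alpha_0-\cos\alpha_1)+(1-r)(1+\cos\alpha_1)=1-r-r\cos\alpha_0+\cos\alpha_1\le1-r .\qquad\square$$

**Proposition 1** *Let $\phi$ be continuous and quasiconvex on $B^3$. Then*

$$\liminf_{r\uparrow1}\frac{\bar\phi(1)-r\bar\phi(r)}{1-r}\ \ge\ (\operatorname{conv}_{B^3}\phi)(0).$$

*Proof* Denote the quotient by $W_r(\phi)$. The functional $W_r$ is integration against a finite signed measure of total mass one. After adding a constant to $\phi$, we may assume that the right-hand side is zero. A subgradient $a$ of the envelope at the origin then satisfies $\phi(y)\ge a^Ty$ on $B^3$.

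Let $\chi_t$ be the indicator function of the compact convex set $K_t=\{\phi\le t\}$, so that

$$\phi=-|a|+\int_{-|a|}^\infty(1-\chi_t)\,dt .$$

If $K_t\supseteq rB^3$, then $\bar\chi_t(r)=1$ and $W_r(\chi_t)\le1$. Otherwise, $W_r(\chi_t)\le\frac12$ by Lemma 2. The second alternative holds for all $t<r|a|$. Consequently,

$$W_r(\phi)\ge-|a|+\tfrac12(1+r)|a|=-\tfrac12(1-r)|a|.\qquad\square$$

*Remark 3* By Kirchhoff's formula [7], $\frac{d}{ds}(s\bar\phi(s))$ is the value at the origin and at time $s$ of the wave with initial displacement $\phi$ and zero initial velocity. Proposition 1 thus says that a three-dimensional wave released from rest with a smooth quasiconvex profile never falls below the convex envelope of that profile. Maximum principles for the wave equation under other hypotheses are classical [16]. Signed distributions whose one-dimensional marginals are all nonnegative are familiar as Wigner distributions [18], and they suggested the functionals used here.

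Since $W_r$ is linear, the bound passes from the summands to their sum. The five-dimensional wave formula plays the same role for type U.

**Proposition 2** *Let $f$ be $C^2$ on a neighborhood of $\mathcal C$. Suppose that $x+TB^m\subseteq\mathcal C$, where $T\in\mathbb R^{n\times m}$, and let $F(y)=f(x+Ty)$.*

(i) *If $m=3$, every decomposition of $f$ of type Q satisfies $\sum_j\tilde\phi_j(x)\le\bar F(1)+\bar F'(1)$.*

(ii) *If $m=5$, every decomposition of $f$ of type U satisfies $\sum_j\tilde\phi_j(x)\le\bar F(1)+\frac53\bar F'(1)+\frac13\bar F''(1)$.*

*Proof* (i) Each function $y\mapsto\phi_j(x+Ty)$ is continuous and quasiconvex on $B^3$, and its envelope at the origin is at least $\tilde\phi_j(x)$. Apply Proposition 1, sum over $j$, and note that $W_r(F)\to\bar F(1)+\bar F'(1)$.

(ii) We have $F(y)=u(y)+\sum_jk_j(a_j^Ty)$, where $u(y)=\sum_j\tilde\phi_j(x+Ty)$ is convex and the $k_j$ are continuous and nonnegative. The asserted upper bound equals

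$$W(F):=\frac13\,\frac{d}{ds}\Big(\frac1s\,\frac{d}{ds}\big(s^3\bar F(s)\big)\Big)\Big|_{s=1}.$$

A coordinate of a uniform point on the unit sphere of $\mathbb R^5$ has density $\frac34(1-t^2)$ on $[-1,1]$. Hence, for $R(y)=k(a^Ty)$,

$$s^3\bar R(s)=\frac34\int_{-s}^sk(|a|t)(s^2-t^2)\,dt .$$

It follows that $\bar R$ is $C^2$ on $(0,1]$ and that $W(R)=\frac12(k(|a|)+k(-|a|))\ge0$. Therefore, $\bar u$ is also $C^2$ on $(0,1]$. It is the restriction of an even convex function, so $\bar u(1)\ge u(0)$, $\bar u'(1)\ge0$ and $\bar u''(1)\ge0$. Thus, $W(F)\ge W(u)\ge u(0)$. □

We now present the main result of this section.

**Proposition 3** *Let $\mathcal C\subset\mathbb R^n$ be a centrally symmetric convex body, and let $q(x)=x^TAx+b^Tx$.*

(i) *If $A$ has at most three negative eigenvalues, or if $\mathcal C$ is a box and $n\le9$, then*
$$\delta^Q(q)=\delta^G(q)=\delta^U(q)=\delta^S(q).$$

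(ii) *If $A$ has at most five negative eigenvalues, or if $\mathcal C$ is a box and $n\le20$, then $\delta^U(q)=\delta^S(q)$.*

*Proof* Let $m=3$ in (i) and $m=5$ in (ii). By Lemma 1, there is a maximizer $X=TT^T$ with $T\in\mathbb R^{n\times m}$. Since $|T^Ta|\le\omega(a)$ for all $a$, we have $TB^m\subseteq\mathcal C$. For $F(y)=q(Ty)$, we find $\bar F(s)=s^2\langle A,X\rangle/m$.

In both cases, the bound of Proposition 2 equals $\langle A,X\rangle=-\delta^S(q)$. As $q(0)=0$, every decomposition of the relevant type has a gap of at least $\delta^S(q)$ at the origin. The result follows from (2) and $\delta^U\le\delta^S$. □

The same limit applies to smooth functions over the small domains that arise in branch-and-bound.

**Corollary 1** *Let $f$ be $C^2$ near $x_0$, and suppose that $\mathcal C=-\mathcal C$ and $q(x)=\frac12x^T\nabla^2f(x_0)x$ satisfy the hypothesis of Proposition 3(i). Over $x_0+\epsilon\mathcal C$, each of $\delta^Q(f)$, $\delta^G(f)$ and $\delta^U(f)$ equals $\epsilon^2\delta^S(q)+o(\epsilon^2)$, where $\delta^S(q)$ is taken over $\mathcal C$.*

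*Proof* The second-order Taylor remainder $e$ satisfies $\|\nabla^2e\|\le2\eta$ on $x_0+\epsilon\mathcal C$, with $\eta\to0$ as $\epsilon\to0$. Thus, $\pm e+\eta|x-x_0|^2$ is convex, and $\delta^U(\pm e)=o(\epsilon^2)$. Apply subadditivity and Proposition 3. □

*Example 1* Consider $f=x_1x_2x_3$ over $[0,1]^3$. Let $x$ be the center of the cube, and let $T$ have rows $v_i^T/2$, where the $v_i$ are unit vectors with $v_i^Tv_j=-\frac12$ for $i\ne j$. Then $\bar F(s)=\frac18(1-s^2/2)$. By Proposition 2, every relaxation of type Q is at most $-1/16$ at $x$.

Hence, no decomposition into continuous quasiconvex terms certifies $x_1x_2x_3\ge0$, although the recursive McCormick relaxation does. It was asked in [8] whether transformations can replace nested decompositions. Sums of transformation relaxations cannot do so, even for this term.

## 4 Concave quadratics and powers of the norm

In higher dimensions, nonquadratic summands can do better than quadratic ones. We write $-|y|^p$ as an average of bounded functions of linear forms plus an increasing function of $|y|$. The latter is nonconvex, but it is a single convex-transformable term. Representations of radial functions by such averages are classical [7,17].

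**Definition 2** A *block* is a function $(\psi+k)(c)$, where $c$ is a $C^2$ convex function on the whole space, $\psi$ and $k$ are $C^2$ on $\mathbb R$, $\psi$ is convex, $k$ is nonnegative with compact support, and $\psi+k$ is strictly increasing. We call $k(c)$ its *excess*.

A block is $G$-convex. Since $\operatorname{conv}(\psi+k)\ge\psi$ over any interval, the gap of its transformation relaxation over any convex body is at most its excess.

**Proposition 4** *Let $p\ge2$. Let $g$ be a standard Gaussian vector in $\mathbb R^m$ or, if $m\ge4$, a uniform point on the unit sphere. Let $\varrho$ be the density of $g_1$, let $\mu=\mathbb E|g_1|^p$, and choose $\tau>0$ with $\varrho(\tau)>0$. Define*

$$\kappa=\frac{\tau^p}{\mu}\Big(1+p\int_1^\infty v^p\,\frac{\varrho(\tau v)}{\varrho(\tau)}\,dv\Big).\tag{3}$$

*Then, for every $\epsilon>0$, the function $-|y|^p$ is the sum over $B^m$ of a $C^2$ convex function and finitely many blocks whose total excess on $B^m$ is at most $\kappa+\epsilon$.*

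*Proof* We first construct an integral decomposition, then smooth it, and finally make it finite.

*Step 1.* Write $\kappa-|t|^p/\mu=k^\circ(t)+b^\circ(t)$, where $k^\circ$ vanishes for $|t|\ge\tau$ and $b^\circ$ vanishes for $|t|<\tau$. By (3), $k^\circ\ge0$. We claim that

$$H(r):=\mathbb E\,b^\circ(rg_1)=2\int_{\tau/r}^\infty\Big(\kappa-\frac{r^pt^p}{\mu}\Big)\varrho(t)\,dt$$

is nondecreasing on $[0,1]$. This function is continuous, with $H(0)=0$. Put $s=\tau/r\ge\tau$. Differentiating, substituting $t=sv$ and using (3), we obtain

$$H'(r)=\frac{2p\,\tau^ps}{\mu\, r\,\varrho(\tau)}\int_1^\infty v^p\big(\varrho(s)\varrho(\tau v)-\varrho(\tau)\varrho(sv)\big)\,dv .$$

For the Gaussian density, the integrand is nonnegative because $(s^2-\tau^2)(v^2-1)\ge0$. For the sphere, $\varrho(t)$ is proportional to $(1-t^2)_+^{(m-3)/2}$. Nonnegativity is then clear when $sv\ge1$, and otherwise follows from

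$$(1-s^2)(1-\tau^2v^2)-(1-\tau^2)(1-s^2v^2)=(s^2-\tau^2)(v^2-1).$$

This proves the claim.

*Step 2.* Fix $\eta>0$. Let $\lambda$ be independent of $g$, with a $C^\infty$ density supported in $[1+\eta,1+2\eta]$. Define

$$k(t)=\mathbb E\,\lambda^pk^\circ(t/\lambda),\qquad b(t)=\mathbb E\,\lambda^pb^\circ(t/\lambda),\qquad\kappa_\eta=\kappa\,\mathbb E\lambda^p .$$

Then $k(t)+b(t)=\kappa_\eta-|t|^p/\mu$. The value $b(t)$ is the integral of $\kappa\lambda^p-|t|^p/\mu$ over $\{\lambda\le|t|/\tau\}$. Hence, $b(t)=\beta(t^2)$, where $\beta$ is $C^\infty$, vanishes on $(-\infty,\tau^2]$, and has polynomially bounded derivatives. In particular, $k$ is $C^2$. It is also nonnegative with compact support.

The function $k_0(s)=\mathbb E\,\beta(sg_1^2)$ is $C^\infty$ on $\mathbb R$. It vanishes for $s\le0$ and equals $\mathbb E\,\lambda^pH(\sqrt s/\lambda)$ for $s\ge0$. By Step 1, it is nonnegative and nondecreasing on $(-\infty,1+2\eta]$. Since $g^Ty$ has the distribution of $|y|g_1$,

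$$\mathbb E\,k(g^Ty)+k_0(|y|^2)=\kappa_\eta-|y|^p .\tag{4}$$

Multiply $k_0$ by a smooth nonnegative cutoff that equals one on $(-\infty,1+\eta]$ and zero on $[1+2\eta,\infty)$. This does not affect (4) on $B^m$. Let $\psi_0(s)=\eta s+\Lambda(s-1)_+^3$. For large $\Lambda$, the function $(\psi_0+k_0)(|y|^2)$ is a block, and on $B^m$ it equals $\eta|y|^2+k_0(|y|^2)$.

*Step 3.* Approximate $g$ almost surely by finitely valued random vectors of norm at most $|g|+1$. The functions $k$ and $k''$ are bounded and uniformly continuous. By dominated convergence, there are finitely many $a_j\in\mathbb R^m$ and weights $\pi_j>0$ such that

$$e(y)=\mathbb E\,k(g^Ty)-\sum_j\pi_jk(a_j^Ty)$$

satisfies $|e|\le\eta$ and $\|\nabla^2e\|\le2\eta$ on $B^m$. Let $k_1$ be a nonnegative $C^2$ function with compact support that equals $2\eta(2-t^2)$ on $[-1,1]$. With $\psi(t)=\Lambda t$ and $\Lambda$ large, each of the functions $\pi_jk(a_j^Ty)$ and $k_1(y_i)$, $i=1,\dots,m$, is the excess of a block.

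Subtract these blocks and the block of Step 2 from $-|y|^p$. By (4), the remainder on $B^m$ is $e(y)+\eta|y|^2$ plus an affine function, and is therefore convex. Again by (4), the total excess is at most $\kappa_\eta+\eta+4m\eta$, which tends to $\kappa$ as $\eta\to0$. □

We use two values of (3), both for $p=2$. The Gaussian vector with $\tau=1$ gives, in every dimension,

$$\kappa^*=3+2\sqrt{\mathrm e}\int_1^\infty \mathrm e^{-v^2/2}\,dv=4.311\ldots\tag{5}$$

For $m=4$, the uniform point on the sphere with $\tau^2=\frac12$ gives $\mu=\frac14$ and

$$\kappa_4=2+4\int_1^{\sqrt2}v^2\sqrt{2-v^2}\,dv=2+\frac\pi2=3.570\ldots\tag{6}$$

**Proposition 5** *For every concave quadratic $q$ over every convex body,*
$$\delta^G(q)\le\kappa^*\delta^E(q).$$
*The constant $\kappa^*$ cannot be replaced by a number smaller than $3$.*

*Proof* Up to an affine function, $q(x)=-|Lx|^2$ for some matrix $L$, which we may assume to be nonzero. Let $\zeta$ and $\rho$ be the center and radius of the smallest ball containing $L\mathcal C$. Up to another affine function, $q=-\rho^2|y|^2$, where $y=(Lx-\zeta)/\rho$ lies in the unit ball. Blocks remain blocks under affine substitutions and positive scaling. Proposition 4 therefore gives $\delta^G(q)\le\kappa^*\rho^2$.

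The center of the smallest enclosing ball is a convex combination of contact points. Thus, $\zeta=\sum_i\lambda_iLx_i$, where $x_i\in\mathcal C$ and $|Lx_i-\zeta|=\rho$. At $x=\sum_i\lambda_ix_i$, we have $q(x)-\sum_i\lambda_iq(x_i)=\rho^2$. Hence, $\delta^E(q)\ge\rho^2$.

For $q=-|x|^2$ over $B^n$, we have $\delta^E=1$ and, by Lemma 1, $\delta^S=n$. For $n=3$, Proposition 3 gives $\delta^G=3$. □

The last example shows that no dimension-free bound of this kind holds for $\delta^S$. For higher powers of the norm, convex-transformable summands improve on decompositions of type U by an unbounded factor.

**Corollary 2** *Let $f=-|x|^p$ over $B^n$, where $p\ge2$ and $n\ge5$. Then $\delta^E(f)=1$, and*

$$p+1\le\delta^Q(f)\le\delta^G(f)\le1+p\sqrt{\pi\mathrm e/2},\qquad\delta^U(f)\ge\frac{(p+1)(p+3)}3 .$$

*Proof* The envelope is the constant $-1$. The lower bounds follow from Proposition 2 with $x=0$ and an isometric embedding $T$, for which $\bar F(s)=-s^p$. For the upper bound, take a Gaussian vector and $\tau=1$ in (3). Since $\mu\ge1$ and $\int_1^\infty v^p\varrho(v)\,dv\le\mu/2$, we have $\kappa\le1+p/(2\varrho(1))$. □

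## 5 Quadratics over boxes

High-dimensional boxes have sections that are nearly Euclidean balls. To make use of them, we apply Proposition 4 on all parallel sections at once. A block can be switched off outside a cube in the transverse variables by modifying its inner convex function. We then average over shifted grids of cubes, a device known from approximation algorithms [6].

For a convex body $\mathcal C\subset\mathbb R^m\times\mathbb R^d$, let $\mathcal C_w=\{y:(y,w)\in\mathcal C\}$ and $\mathcal W=\{w:\mathcal C_w\ne\emptyset\}$.

**Proposition 6** *Let $\rho:\mathcal W\to(0,\infty)$ be continuous, and suppose that each $\mathcal C_w$ lies in a ball of radius less than $\rho(w)$. Let $\kappa$ be given by (3) with $p=2$, and let $\kappa'>\kappa$. Then, for all sufficiently large $M$, the function $-|y|^2+M|w|^2$ has a decomposition of type G over $\mathcal C$ whose gap at $(y,w)$ is at most $\kappa'\rho(w)^2$.*

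*Proof* Fix $\epsilon<\kappa'-\kappa$ with $\epsilon>0$. Let $(\psi_j+k_j)(c_j)$ be the blocks that Proposition 4 provides for $-|z|^2$ over $B^m$.

*Step 1.* Choose a $C^2$ convex function $\sigma$ with $\sigma(s)=0$ for $s\le-1$ and $\sigma(s)=s$ for $s\ge1$. Choose $t_0$ such that $c_j+t_0\ge1$ on $B^m$ for all $j$. Define

$$\hat c_j(z,t)=t-t_0+\sigma\big(c_j(z)-t+t_0\big),\qquad\Phi=\sum_j(\psi_j+k_j)(\hat c_j),\qquad\Gamma=\sum_jk_j(\hat c_j).$$

Since $0\le\sigma'\le1$, each $\hat c_j$ is convex in $(z,t)$ and nondecreasing in $t$. We record three properties.

(a) For $z\in B^m$, we have $\hat c_j(z,0)=c_j(z)$. Hence, $\nabla_z^2\Phi(z,0)\preceq-2I$ and $\Gamma(z,0)\le\kappa+\epsilon$.

(b) For $z$ in any fixed bounded set and all sufficiently large $t$, we have $\hat c_j=t-t_0$, $\nabla_z^2\Phi=0$ and $\Gamma=0$.

(c) By (b) and compactness, there is $\gamma>0$ such that $\nabla_z^2\Phi\preceq\gamma I$ and $\Gamma\le\gamma$ on $B^m\times[0,\infty)$.

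*Step 2.* Each section $\mathcal C_{w_0}$ lies in an open ball of radius less than $\rho(w_0)$. By compactness of $\mathcal C$ and continuity of $\rho$, the same ball serves for all $w\in\mathcal W$ near $w_0$. The Lebesgue number lemma then gives $a>0$ with the following property. For every open cube $P$ of side $a$ that meets $\mathcal W$, there are $\zeta_P$ and $\rho_P>0$ such that

$$\mathcal C_w\subseteq\zeta_P+\rho_PB^m\quad\text{and}\quad\rho_P\le\rho(w)\qquad\text{for all }w\in P\cap\mathcal W .$$

For an integer $N>d$, consider the $N$ grids of open cubes with vertex sets $a\mathbb Z^d+(ia/N)(1,\dots,1)$, $i=0,\dots,N-1$. The *core* of a cube consists of its points at distance at least $a/(2N)$ from its boundary. A real number is at distance less than $a/(2N)$ from $a\mathbb Z+ia/N$ for at most one $i$. Thus, every $w$ lies in a core in at least $N-d$ of the grids.

Let $\mathcal P$ be the finite family of cubes in these grids that meet $\mathcal W$. For $P\in\mathcal P$ with center $w^P$, define

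$$z_P(y)=\frac{y-\zeta_P}{\rho_P},\qquad t_P(w)=\Lambda\sum_{l=1}^d\Big(|w_l-w_l^P|-\frac a2+\frac a{2N}\Big)_+^3 .$$

The function $t_P$ is $C^2$, convex and nonnegative, and it vanishes on the core of $P$. Take $\Lambda$ so large that (b) applies at $(z_P(y),t_P(w))$ whenever $(y,w)\in\mathcal C$ and $w\notin P$.

*Step 3.* The function

$$\Xi(y,w)=\frac1N\sum_{P\in\mathcal P}\rho_P^2\,\Phi\big(z_P(y),t_P(w)\big)$$

is a finite sum of blocks. At $(y,w)\in\mathcal C$, only cubes that contain $w$ contribute to its excess or to its Hessian in $y$. There is at most one such cube in each grid, and it satisfies $z_P(y)\in B^m$. By (a) and (c), the total excess is at most $(\kappa+\epsilon+d\gamma/N)\rho(w)^2$, and

$$\nabla_y^2\Xi\preceq(-2+\eta)I,\qquad\text{where }\eta=d(2+\gamma)/N .$$

Hence, the $C^2$ function $u=-|y|^2-\Xi+\eta|y|^2$ satisfies $\nabla_y^2u\succeq\eta I$ on $\mathcal C$. By compactness and the Schur complement criterion, $u+M|w|^2$ is convex on $\mathcal C$ for all large $M$. We obtain the decomposition

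$$-|y|^2+M|w|^2=\Xi+\big(u+M|w|^2\big)-\eta\sum_{i=1}^my_i^2 .$$

The secants of the last $m$ terms add a gap of at most $\eta$ times a constant that depends only on $\mathcal C$. Since $\gamma$ does not depend on $N$ and $\min_{\mathcal W}\rho>0$, the result follows by taking $N$ large. □

We can now show that the eigenvalue threshold in Proposition 3(i) is sharp over boxes, and determine the order of the largest possible improvement.

**Proposition 7**

(i) *There is a quadratic $q$ over a box, with exactly four negative eigenvalues, such that $\delta^G(q)<\delta^U(q)=\delta^S(q)$.*

(ii) *For $n\ge10$, with the supremum taken over all nonconvex quadratics over $[-1,1]^n$,*

$$\frac{\lfloor\log_{10}n\rfloor}{23}\ \le\ \sup_q\frac{\delta^S(q)}{\delta^G(q)}\ \le\ 2\ln(2n^2).$$

*Proof* Take a finite $\eta$-net of the unit sphere of $\mathbb R^m$, where $\eta\le\frac12$, and extend each of its points to an orthonormal basis. List the vectors of all these bases as $v_1,\dots,v_n$, and let $V$ have rows $v_i^T$. Then $V^TV=(n/m)I$. Let the columns of $Z$ be an orthonormal basis of the orthogonal complement of the range of $V$.

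On $\mathcal C=[-1,1]^n$, we use the coordinates $x=Vy+Zw$, in which $|x|^2=(n/m)|y|^2+|w|^2$. For $M>0$, the quadratic

$$q=-|y|^2+M|w|^2=-\frac mn|x|^2+\Big(M+\frac mn\Big)|w|^2$$

has exactly $m$ negative eigenvalues. Replacing each $-x_i^2$ by its secant leaves the gap

$$m-\frac mn|x|^2\le m-\frac mn|w|^2 .\tag{7}$$

The matrix $VV^T$ belongs to $\mathcal X$ and has objective value $m$ in Lemma 1. Thus, $\delta^S(q)=m$ for every $M$.

By the net property, $\max_iv_i^Ty\ge|y|/\rho_0$, where $\rho_0=(1-\eta^2/2)^{-1}$. Hence, $\mathcal C_0\subseteq\rho_0B^m$. Any two points $y,y'$ of a section $\mathcal C_w$ satisfy $|v_i^T(y-y')|\le2$ for all $i$, so every section has diameter at most $2\rho_0$.

(i) Let $m=4$ and $\eta=\frac14$, so that $\rho_0=32/31$. For $w$ near the origin, $\mathcal C_w\subseteq1.04\,B^4$. We can therefore choose $\rho$ in Proposition 6 with $\rho(0)=1.05$ and $\rho\le3$. Take $\kappa'=3.6>\kappa_4$.

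For large $M$, we obtain a decomposition of $q$ whose gap is at most $33$ everywhere and, for some $r_0>0$, at most $3.99$ where $|w|\le r_0$. Combine this decomposition, with weight $\theta$, and the one in (7), with weight $1-\theta$. The resulting maximum gap is at most

$$\max\Big\{4-0.01\,\theta,\ \ 33\,\theta+(1-\theta)\big(4-4r_0^2/n\big)\Big\},$$

which is less than $4$ for small $\theta>0$. On the other hand, $\delta^U(q)=\delta^S(q)=4$ by Proposition 3(ii).

(ii) Let $\eta=\frac12$. By the usual volume argument, the net can be chosen with at most $5^m$ points, so the construction uses at most $m5^m\le10^m$ variables. Since $2\rho_0=16/7<2.3$, Proposition 6 applies with $\rho\equiv2.3$. As $2.3^2\kappa^*<23$, we obtain $\delta^G(q)\le23$ for large $M$. Adding variables on which $q$ does not depend leaves $\delta^S$ unchanged and does not increase $\delta^G$. This proves the lower bound.

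For the upper bound, we use a theorem of Nemirovski, Roos and Terlaky [10]. It implies that, for every symmetric $A$,

$$\max\{-\langle A,X\rangle:X\succeq0,\ X_{ii}\le1\}\le2\ln(2n^2)\max_{x\in[-1,1]^n}(-x^TAx).$$

The chord from $-x$ to $x$ shows that $-x^TAx\le\delta^E(q)$. The bound now follows from (2) and Lemma 1. □

*Remark 4* The quadratics constructed in (ii) satisfy $\delta^E\ge1$, since $B^m\subseteq\mathcal C_0$. For them, transformation relaxations come within a factor of $23$ of the envelope, while the semidefinite gap grows logarithmically with the dimension. By Remark 2, this remains true when the McCormick inequalities are added to the semidefinite relaxation.

## 6 Conclusions

We studied the tightest relaxations obtainable by writing a function as a finite sum of convex-transformable terms. For quadratics with at most three negative eigenvalues over centrally symmetric bodies, and for all quadratics over boxes of dimension at most nine, a search over decompositions cannot reduce the maximum gap below the semidefinite gap. With four negative eigenvalues it can, and over such domains this requires nonconvex summands that are not functions of a single linear form. Over boxes, the largest improvement is logarithmic in the dimension. For concave quadratics, the optimal gap is always within an absolute constant of the gap of the envelope.

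The constructions of Sects. 4 and 5 establish what the technique can express. They are not efficient algorithms: they use enclosing balls of the domain or of its sections, and we have not bounded the number of summands. The best constant in Proposition 5 lies between $3$ and $4.32$, and we do not know its value. We also do not know whether $\delta^G/\delta^E$ is bounded over all indefinite quadratics, since Proposition 6 requires a sufficiently large convex part.
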